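# Shuffled Morpho: An Asymptotically Optimal Expressivity Crossover for Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Tong showed that, at an equal parameter budget, a Morpho adapter catches up with rank-$r$ LoRA on $d\times d$ targets with $R>(1-1/r)d$ equal nonzero singular values. They also predicted a crossover near $d/4$ for Haar-random targets. We prove that the target need not be random. Relabel the input and output coordinates once, at random, without looking at the target. When $d/r$ is large, Morpho then beats LoRA with high probability on **every** such target with $R\ge(1/3+\varepsilon)d$, for all $r\ge2$. As $r$ grows, the threshold falls to $(1/4+O(r^{-1/2}))d$, and this bound holds for **arbitrary spectra**, with stable rank in place of rank. The constant $1/4$ is optimal. We also find the exact threshold for Haar targets at each fixed $r$, and show that randomized Hadamard transforms attain it for every flat-spectrum target.

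## 1 Introduction

Low-rank adaptation (LoRA) [2] describes a $d\times d$ update with $2dr$ parameters. Scalable Morpho Adaptation (SaMA) [1] spends the same budget on two block-diagonal factors and reaches rank up to $r^2$. Higher rank alone does not imply better approximation. That comparison is the subject of the expressivity crossover theorem of Nguyen and Tong [1, Theorem 3.2], which leaves two gaps.

**A threshold close to full rank.** The theorem concerns *flat* targets, whose $R$ nonzero singular values all equal one. Its proof shows that Morpho is at least as accurate as LoRA when $R>(1-1/r)d$. At $r=32$ this asks for about 97% of full rank, and the requirement tightens as the budget grows.

**An average case based on a Gaussian approximation.** Appendix D.3 of [1] treats the blocks of a Haar-random target as Gaussian and arrives at a threshold near $d/4$, independent of $r$. This says nothing about a given structured target. The approximation also fails when each block contains a fixed fraction of the coordinates.

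We address both gaps through a lower bound on the spectral norm of a random submatrix of an arbitrary matrix. It gives the first of our three contributions.

**(1)** After a random relabeling, the crossover for every flat target lies at or below $(1/3+\varepsilon)d$. For large $r$, stable rank $(1/4+o(1))d$ suffices for every matrix, with no incoherence assumption (Theorem 3.1).

**(2)** The exact Haar threshold is $\rho_r d$, for an explicit $\rho_r<1/4$ tending to $1/4$ (Theorem 3.2). This corrects the prediction of [1] and shows that our constant $1/4$ is optimal.

**(3)** Among all target-independent orthogonal changes of coordinates, the best threshold for flat targets is exactly $\rho_r d$, and Hadamard transforms attain it (Corollary 3.3).

## 2 Methodology

Throughout, $d=rs$ with $r\ge2$, and $\|\cdot\|$ is the spectral norm. The stable rank of $W\neq0$ is $\operatorname{sr}(W)=\|W\|_F^2/\|W\|^2$. It equals $R$ for a flat target.

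### 2.1 Morpho Matrices and Captured Energy

A Morpho matrix with configuration $(r,r)$ is $P_l^\top\mathbf L P_r\mathbf R$. Here $P_l,P_r$ are fixed perfect shuffles, $\mathbf L$ has $r$ diagonal blocks of size $s\times r$, and $\mathbf R$ has $r$ diagonal blocks of size $r\times s$. We absorb $P_l$ into the row labels.

Block $(j,k)$ of $\mathbf LP_r\mathbf R$ is column $k$ of $\mathbf L_j$ times row $j$ of $\mathbf R_k$. The Morpho family $\mathcal F$ therefore consists of the matrices whose $r^2$ blocks of size $s\times s$ each have rank at most one. This description goes back to Dao et al. [3]. Applying the Eckart–Young theorem [4] to each block gives
$$
\min_{M\in\mathcal F}\|W-M\|_F^2=\|W\|_F^2-\mathcal E(W),
\qquad
\mathcal E(W):=\sum_{j,k=1}^r\|W_{jk}\|^2 .
$$
The best rank-$r$ approximation $W^*_{\rm LoRA}$ captures energy $\sum_{k\le r}\sigma_k(W)^2\le r\|W\|^2$. So Morpho wins whenever
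$$
\mathcal E(W)>r\|W\|^2. \tag{1}
$$
For flat targets with $R\ge r$, this condition is also necessary.

### 2.2 The Obstruction for a Fixed Labeling

Each block has rank at most $s$, so
$$
\mathcal E(W)\ge\|W\|_F^2/s. \tag{2}
$$
The projection onto the first $R$ coordinates has $\mathcal E=\lceil R/s\rceil$. If $r\le R\le d-s$, LoRA strictly wins on this target, and by continuity on a neighborhood of it. With a fixed labeling, the threshold $d-s$ therefore cannot be lowered, even after discarding a null set of flat targets.

### 2.3 Shuffled Morpho

Draw independent uniform permutation matrices $\Pi_1,\Pi_2$, freeze them, and use the updates
$$
\Delta W=\Pi_1^\top M\,\Pi_2^\top,\qquad M\in\mathcal F .
$$
This preserves the parameter count, arithmetic cost, rank and gauge group of SaMA. Write $W^*_{\rm Shuf}$ for a best approximation of $W$ in this family. It captures energy $\mathcal E(\widetilde W)$, where $\widetilde W=\Pi_1W\Pi_2$.

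## 3 Theoretical Analysis of Shuffled Morpho

### 3.1 Expressivity for Every Target

Define
$$
\tau_r=\min\left\{\frac12\Big(1-\frac1{\sqrt r}\Big),\ \ \frac13,\ \ \Big(\frac12+\frac1{\sqrt r}\Big)^2\right\}.
$$

**Theorem 3.1 (Crossover for every target).** *For every $\varepsilon>0$ there is $s_0$ with the following property. Let $r\ge2$, $s\ge s_0$, and let $W\in\mathbb R^{d\times d}$ be any nonzero matrix. Each of the following holds with probability at least $1-\varepsilon$ over $\Pi_1,\Pi_2$.*

*(a) The captured energy satisfies*
$$
\sqrt{\mathcal E(\widetilde W)/r}\ \ge\ \frac{2\|W\|_F}{\sqrt d}-\Big(\frac2{\sqrt r}+\varepsilon\Big)\|W\| .
$$

*(b) If $\operatorname{sr}(W)\ge\big((\tfrac12+r^{-1/2})^2+\varepsilon\big)d$, then*
$$
\|W-W^*_{\rm Shuf}\|_F<\|W-W^*_{\rm LoRA}\|_F. \tag{3}
$$

*(c) If $W$ is flat of rank $R\ge(\tau_r+\varepsilon)d$, then (3) holds.*

The constant $s_0$ depends on neither $r$ nor $W$. The theorem thus covers constant budgets, the Monarch case $r=\sqrt d$, and all $r=o(d)$.

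When $r,s\to\infty$ and the stable rank is proportional to $d$, part (a) reads
$$
\mathcal E(\widetilde W)\ge(4-o(1))\,\|W\|_F^2/s .
$$
Shuffling therefore multiplies the worst-case guarantee (2) by four.

If $W$ is random and its law is invariant under row and column permutations, then $\widetilde W$ has the same law as $W$. For such targets the theorem applies to unmodified SaMA. The proof is in Appendices A.1 and A.2.

### 3.2 The Exact Threshold for Haar Targets

Put
$$
\rho_r=\Big(1-\frac1r\Big)\max_{t>0}\frac{t\,(1-t^2/r)}{(1+t)^2}.
$$
Taking $t=1$, and using $t/(1+t)^2\le1/4$, gives
$$
\tfrac14(1-1/r)^2\le\rho_r\le\tfrac14(1-1/r).
$$

**Theorem 3.2 (Haar crossover).** *Fix $r\ge2$, and let $d\to\infty$ with $R/d\to\rho\in(0,1]$. Let $W=UV^\top$, where $U,V\in\mathbb R^{d\times R}$ are independent Haar-distributed matrices with orthonormal columns. Then, in probability,*
$$
\mathcal E(W)\longrightarrow\mathcal E_\infty(\rho):=\inf_{m>0}\frac{(m+\rho)(1+rm)^2}{m(1+m)^2}.
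$$
*With probability tending to one, Morpho strictly wins if $\rho>\rho_r$, and LoRA strictly wins if $\rho<\rho_r$.*

Shuffling does not change the law of a Haar target, so $\tau_r$ cannot be replaced by any number below $\rho_r$. Both sequences tend to $1/4$. Also $\mathcal E_\infty(1)=4(r-1)$, so the factor four above is optimal. The proof is in Appendix A.3.

### 3.3 Attaining the Haar Threshold with Fast Transforms

**Corollary 3.3 (Optimal target-independent coordinates).** *Fix $r\ge2$, and let $d\to\infty$ with $R/d\to\rho\in(0,1]$.*

*(a) Suppose that each $d$ is the order of a real Hadamard matrix $H$. Let $O_1,O_2$ be independent copies of $\Sigma^\top H\Sigma/\sqrt d$, where $\Sigma$ is a uniform signed permutation matrix. If $\rho>\rho_r$, then every sequence of flat rank-$R$ targets satisfies $\mathbb P(\mathcal E(O_1WO_2)>r)\to1$.*

*(b) If $\rho<\rho_r$, then for any distributions of orthogonal pairs $(O_1,O_2)$, some sequence of flat rank-$R$ targets satisfies $\mathbb P(\mathcal E(O_1WO_2)<r)\to1$.*

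When $d$ is a power of two, Walsh–Hadamard transforms cost $O(d\log d)$ operations and add no trainable parameters. The proof is in Appendix A.4.

## 4 Comparison of Thresholds

The table evaluates the thresholds for flat targets as fractions of $d$, in the limit of large blocks.

| $r$ | 2 | 4 | 8 | 16 | 32 | 1024 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Fixed labeling [1], $1-1/r$ | 0.500 | 0.750 | 0.875 | 0.938 | 0.969 | 0.999 | 1 |
| **Random labeling**, $\tau_r$ (rounded up) | 0.147 | 0.250 | 0.324 | 0.334 | 0.334 | 0.283 | 1/4 |
| **Haar threshold**, $\rho_r$ (rounded down) | 0.097 | 0.160 | 0.199 | 0.222 | 0.235 | 0.249 | 1/4 |

For $d=1024$ and $r=8$, the limit gives $\rho_rd\approx204$. The crossover observed in [1] is 217, whereas $d/4=256$. For $r=32$ the limit gives 241 against an observed 270. There the blocks have size only 32, and our formula includes no finite-size correction.

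## 5 Related Work

**Structured adapters.** The closest result is [1, Theorem 3.2]. The problem, its formulation through captured energy, and the prediction of $1/4$ for Haar targets are due to that paper. Monarch matrices were introduced in [3] and used as adapters in [5]. Le et al. [6] give error guarantees relative to the best butterfly approximation. Zheng et al. [7] search for permutations adapted to a known target, whereas ours are drawn without seeing it. Yoshizawa [8] studies the gauge directions and critical points of Monarch approximation.

**Random submatrices.** Rudelson and Vershynin [9] bound the norms of random submatrices from above. Our order-statistics estimate in Appendix A.2 is of the kind found in their Lemma 5.1. Tikhomirov and Youssef [10] bound a random half-size corner from below by a small constant times the norm of the whole matrix. Haikin, Zamir and Gavish [11] bound low-order moments of random subframes from below. The crossover problem requires the sharp constant for the norm itself, as in the Alon–Boppana bound for graphs [12]. Our use of one-index resolvent updates follows standard random matrix practice and the barrier method of [13].

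**Free probability.** The unitary analogue of the norm convergence in Theorem 3.2 follows from Collins and Male [14]. We treat real targets by combining asymptotic freeness [15, 16] with Gordon's theorem [17]. The randomized Hadamard matrices of Corollary 3.3, and their freeness, are due to Anderson and Farrell [18].

## 6 Conclusion

The nearly full-rank threshold in [1] comes from targets aligned with a fixed block grid. One random relabeling lowers it to $d/3$ at every budget. For large budgets it lowers it to the optimal $d/4$, whatever the spectrum.

**Limitations.** The results require large blocks, and we have not made $s_0$ practical. For permutations alone at fixed $r$, we locate the optimal flat-target threshold only within $[\rho_r,\tau_r]$, an interval of length $O(r^{-1/2})$. All statements concern Frobenius approximation, and we report no fine-tuning experiments.

**Future work.** Two questions remain: **(i)** whether permutations alone attain $\rho_r$ for every $r$; **(ii)** what the thresholds are for rectangular and asymmetric configurations.

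## References

[1] A. Nguyen and A. Tong. SaMA: Morpho adaptation via asymmetric expansion of Kronecker product. arXiv:2611.04462, 2026.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] T. Dao et al. Monarch: Expressive structured matrices for efficient and accurate training. ICML, 2022.

[4] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.

[5] W. Tan et al. MoRe fine-tuning with 10x fewer parameters. arXiv:2408.17383, 2024.

[6] Q.-T. Le, L. Zheng, E. Riccietti and R. Gribonval. Butterfly factorization with error guarantees. arXiv:2411.04506, 2024.

[7] L. Zheng, G. Puy, E. Riccietti, P. Pérez and R. Gribonval. Butterfly factorization by algorithmic identification of rank-one blocks. arXiv:2307.00820, 2023.

[8] S. Yoshizawa. The geometry of Monarch matrix approximation. arXiv:2610.02226, 2026.

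[9] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54, 2007.

[10] K. Tikhomirov and P. Youssef. On the norm of a random jointly exchangeable matrix. arXiv:1610.01751, 2016.

[11] M. Haikin, R. Zamir and M. Gavish. Frame moments and Welch bound with erasures. ISIT, 2018.

[12] A. Nilli. On the second eigenvalue of a graph. *Discrete Math.* 91, 1991.

[13] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[14] B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. Éc. Norm. Supér.* 47, 2014.

[15] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.

[16] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.

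[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[18] G. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* 255, 2014.

[19] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[20] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

## Appendix A: Extended Theoretical Discussion and Proofs

### A.1 A Lower Bound for Random Submatrices

**Idea.** Condition on a random submatrix having small norm, and average its resolvent. The averaged resolvent restricts the singular values of the whole matrix, unless many indices cannot be added without exceeding the norm bound. If there are many such indices, the conditioning event is exponentially unlikely.

#### Proof Setup

Normalize $\|W\|=1$. Put $a=1/r$ and $n=2d$. Choose a level $X>0$ and a parameter $\delta\in(0,1)$, and define
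$$
\ell=1-\delta,\qquad b=\frac{r+1}2,\qquad \theta=\frac{r\sqrt\ell}{X},\qquad \kappa=b\sqrt{\delta+\ell/r},
$$
$$
z=\ell+\delta b+\mathrm i\sqrt{\ell\delta}\,(b-1),\qquad \varphi(u)=\frac{|u-z|+|u+z|}2 .
$$
For real $u$, direct expansion gives
$$
|u-z|^2=\ell(u-1)^2+\delta(u-b)^2,
\qquad
Q:=\kappa^2-|z|^2=\frac{\ell(r-1)^2}{4r}. \tag{4}
$$
The *surplus* of $W$ is
$$
\Delta=\Big(\frac1d\sum_{k=1}^d\varphi\big(\theta\sigma_k(W)\big)\Big)^2-\kappa^2 .
$$

Let
$$
A=\theta\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
$$
Let $S\subseteq[n]$ contain each index independently with probability $a$. It consists of a row set $S_1$ and a column set $S_2$. Write $A_S$ for the principal submatrix on $S$, and set
$$
\mathcal B=\{S:\|A_S\|^2\le\ell\}=\{S:\|W_{S_1S_2}\|\le X/r\}.
$$
This family is nonempty and closed under taking subsets. We write $\mathbb E_{\mathcal B}$ for expectation conditioned on $S\in\mathcal B$.

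For $S\in\mathcal B$, call an index $i$ *blocked* if $S\cup\{i\}\notin\mathcal B$. Let $\beta_i$ be the conditional probability that $i$ is blocked, and put
$$
\beta=\frac1n\sum_i\beta_i,\qquad w_i=\sum_{j\in S}A_{ij}^2 .
$$
Whether $i$ is blocked depends only on $S'=S\setminus\{i\}$. Given $S'$ and $S\in\mathcal B$, a blocked index is absent from $S$, and an unblocked index is present with probability $a$.

**Lemma A.1 (A surplus forces blocked indices).**
$$
\Delta\ \le\ \theta^2\beta+\frac r{\delta n}\,\mathbb E_{\mathcal B}\sum_{i\text{ blocked}}w_i .
$$

*Proof.* The argument has three steps.

#### Step 1: The Averaged Resolvent

For $S\in\mathcal B$, let $G_S=(I-A_S)^{-1}$, extended by zeros to an $n\times n$ matrix. It is positive semidefinite. With $B=\theta W_{S_1S_2}$, its diagonal blocks on $S_1$ and $S_2$ are $(I-BB^\top)^{-1}$ and $(I-B^\top B)^{-1}$. Both have norm at most $1/\delta$. Define
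$$
\Gamma=\mathbb E_{\mathcal B}G_S+a\operatorname{diag}(\beta_1,\dots,\beta_n).
$$

Fix $i$, and put
$$
v=Ae_i,\qquad G=G_{S'},\qquad q=v^\top Gv,\qquad u=e_i+Gv .
$$
The vector $v$ is supported on the side opposite to $i$. Hence $v_i=0$ and $0\le q\le w_i/\delta$.

If $i$ is unblocked, the Schur complement $1-q$ is positive, and block inversion gives
$$
G_{S'\cup\{i\}}=G+\frac{uu^\top}{1-q}.
$$
The $(i,i)$ entry is $1/(1-q)\le1/\delta$, so $q\le\ell$.

Define the following functions of $S'$:
$$
(\Gamma_i,Y)=
\begin{cases}
\Big(G+\dfrac{a\,uu^\top}{1-q},\ \ q+r(1-q)\Big)&\text{if $i$ is unblocked},\\[2mm]
\big(G+a\,e_ie_i^\top,\ \ r\big)&\text{if $i$ is blocked}.
\end{cases}
$$
Averaging first over the presence of $i$ yields
$$
\Gamma=\mathbb E_{\mathcal B}\Gamma_i+a\sum_{j\ne i}\beta_je_je_j^\top. \tag{5}
$$

We claim that $\Gamma_i\succeq Y^{-1}e_ie_i^\top$. This is clear when $i$ is blocked. Otherwise, for real $x$, two applications of Cauchy–Schwarz give
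$$
x_i^2\le\Big(|x^\top u|+\sqrt{q\,x^\top Gx}\Big)^2
\le\big(r(1-q)+q\big)\Big(\frac{a(x^\top u)^2}{1-q}+x^\top Gx\Big)=Y\,x^\top\Gamma_ix .
$$
Put $y_i=\mathbb E_{\mathcal B}Y^{-1}\ge a$. By (5), $\Gamma\succeq y_ie_ie_i^\top$ for every $i$, so $\Gamma$ is positive definite. Testing this inequality on $\Gamma^{-1}e_i$ gives
$$
(\Gamma^{-1})_{ii}\le1/y_i. \tag{6}
$$

#### Step 2: A Bound for Each Column

Let $f_i=(A-zI)e_i=v-ze_i$. Suppose that $i$ is unblocked. Since $Ge_i=0$ and $v_i=0$,
$$
f_i^*\Gamma_if_i=q+\frac{a|q-z|^2}{1-q}=\frac1Y\Big(|z|^2+\frac{aq}{1-q}|Y-z|^2\Big).
$$
To check the second equality, use $aY=1-q+aq$ and compare the coefficients of $|z|^2$, $\operatorname{Re}z$ and $1$.

We have $Y-1=(r-1)(1-q)$ and $Y-b=(r-1)(\frac12-q)$. Also $\delta q/(1-q)\le\ell$, because $q\le\ell$. Therefore (4) gives
$$
\begin{aligned}
\frac{aq}{1-q}|Y-z|^2
&=\frac{(r-1)^2}r\Big(\ell q(1-q)+\frac{\delta q}{1-q}\big(\tfrac12-q\big)^2\Big)\\
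&\le\frac{\ell(r-1)^2}r\Big(q(1-q)+\big(\tfrac12-q\big)^2\Big)=Q .
\end{aligned}
$$
Thus $f_i^*\Gamma_if_i\le\kappa^2/Y$.

If $i$ is blocked, then $f_i^*\Gamma_if_i=q+a|z|^2\le w_i/\delta+\kappa^2/Y$. Substituting both cases into (5),
$$
f_i^*\Gamma f_i\le\kappa^2y_i+\frac1\delta\,\mathbb E_{\mathcal B}\big[w_i\mathbf 1_{i\text{ blocked}}\big]+a\sum_j\beta_jA_{ij}^2. \tag{7}
$$

#### Step 3: From Columns to Singular Values

By Weyl's majorant theorem [19, Chapter II], the sum of the moduli of the eigenvalues of a square matrix is at most its nuclear norm. Apply this to
$$
\Gamma^{1/2}(A-zI)\Gamma^{-1/2}=\sum_i(\Gamma^{1/2}f_i)(\Gamma^{-1/2}e_i)^\top ,
$$
whose eigenvalues are $\pm\theta\sigma_k(W)-z$. The triangle inequality for the nuclear norm gives
$$
\frac1d\sum_k\varphi(\theta\sigma_k(W))\le\frac1n\sum_i\sqrt{(f_i^*\Gamma f_i)(\Gamma^{-1})_{ii}} .
$$
Square both sides. By Cauchy–Schwarz, (6), (7) and $y_i\ge a$,
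$$
\Delta+\kappa^2\le\kappa^2+\frac r{\delta n}\mathbb E_{\mathcal B}\sum_{i\text{ blocked}}w_i+\frac1n\sum_j\beta_j\sum_iA_{ij}^2 .
$$
Finally, $\sum_iA_{ij}^2\le\theta^2$ for each $j$. ∎

**Lemma A.2 (Sampling estimates).**
$$
\tfrac14\,\mathbb P\big(\|\widetilde W_{11}\|\le X/r\big)\le\mathbb P(\mathcal B)\le e^{-s\beta^2},
\qquad
\mathbb E\|W_{S_1S_2}\|^2\le4\,\mathbb E\|\widetilde W_{11}\|^2 .
$$

*Proof.* We have $\mathbb E_{\mathcal B}|S|=a\sum_i(1-\beta_i)=2s(1-\beta)$. By Jensen's inequality,
$$
\mathbb P(\mathcal B)\,e^{-2s\beta(1-\beta)}\le\mathbb Ee^{-\beta|S|}\le e^{2s(e^{-\beta}-1)}\le e^{-2s\beta+s\beta^2}.
$$
This proves $\mathbb P(\mathcal B)\le e^{-s\beta^2}$.

For the other two bounds, realize $S_1,S_2$ as the first $N_1$ rows and the first $N_2$ columns of $\widetilde W$. Here $N_1,N_2$ are $\operatorname{Bin}(d,1/r)$ variables, independent of each other and of the permutations.

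The integer mean $s$ of $N_j$ is also a median. So with probability at least $1/4$, the sampled matrix lies inside $\widetilde W_{11}$. This gives the lower bound on $\mathbb P(\mathcal B)$.

In general, the sampled matrix is covered by $\lceil N_1/s\rceil\lceil N_2/s\rceil$ identically distributed blocks. Its squared norm is at most the sum of their squared norms, and $\mathbb E\lceil N_j/s\rceil\le2$. ∎

Since $w_i\le\theta^2$, Lemma A.1 gives $\Delta\le\theta^2(1+r/\delta)\beta$. Lemma A.2 and a union bound over the $r^2$ blocks now give a criterion valid in every dimension.

**Corollary A.3 (Spectral criterion).** *If $\Delta>0$, then*
$$
\mathbb P\big(\mathcal E(\widetilde W)\le X^2\big)\le4r^2\exp\Big(-\frac{s\,\Delta^2}{\theta^4(1+r/\delta)^2}\Big).
$$

### A.2 Crossover for Every Target (Proof of Theorem 3.1)

Keep $\|W\|=1$, and write $\rho=\|W\|_F^2/d\le1$. We first bound the surplus in terms of $\rho$. We then prove (a) for constant and for growing budgets, and finally deduce (b) and (c).

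#### Step 1: The Surplus in Terms of Stable Rank

**Lemma A.4.** *Let $\eta=\delta/\ell$, and define $\rho_*$ by*
$$
4r\rho_*=X^2(1+\eta)\,\frac{(r+1)^2+4/\eta}{r^2}+\frac1\eta .
$$
*Then $\Delta\ge Q(\rho/\rho_*-1)$.*

*Proof.* Write $z=ge^{\mathrm i\vartheta}$ with $g=|z|$, and put $T=\theta^2\sin^2\vartheta$. For real $u$,
$$
\varphi(u)=\tfrac12\big(|g-ue^{-\mathrm i\vartheta}|+|g+ue^{\mathrm i\vartheta}|\big)\ge\sqrt{g^2+u^2\sin^2\vartheta}.
$$
For $0\le\sigma\le1$, concavity of the square root then gives
$$
\varphi(\theta\sigma)\ge g+\sigma^2\big(\sqrt{g^2+T}-g\big)\ge g+\frac{\sigma^2T}{2g+T/(2g)} .
$$
Average over the singular values, square, and discard the last term of the square. This yields
$$
\Delta\ge\frac{\rho T}{1+T/(4g^2)}-Q=Q\Big(\frac\rho{Q/T+Q/(4g^2)}-1\Big).
$$
Since $\sin^2\vartheta=r\delta Q/g^2$ and $g^2=\ell+\delta b^2$,
$$
\frac QT=\frac{X^2g^2}{r^3\delta\ell}=\frac{X^2(1+\eta)(b^2+1/\eta)}{r^3},
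\qquad
\frac Q{4g^2}\le\frac1{4r\eta}.
$$
The sum of these two quantities is at most $\rho_*$. ∎

#### Step 2: Constant Budgets

Suppose that (a) fails for some $\varepsilon$. Then there is a sequence of counterexamples with $s\to\infty$. Pass to a subsequence on which $\rho\to\rho_\infty$, and on which $r$ is either constant or tends to infinity. To reach a contradiction, it suffices to prove
$$
\sqrt{\mathcal E(\widetilde W)/r}\ge2\sqrt{\rho_\infty}-2/\sqrt r-o_{\mathbb P}(1). \tag{8}
$$

Let $r$ be constant, and put $X=2\sqrt{r\rho_\infty}-2$. If $X\le2$, then $\sqrt{r\rho_\infty}\ge X$, and (8) follows from (2).

If $X>2$, choose $\eta=1/X$. Since $r\ge(X+2)^2/4\ge2X$,
$$
\begin{aligned}
4r\rho_*&=X(X+1)\Big(1+\frac{2r+1+4X}{r^2}\Big)+X\\
&\le X(X+1)+(X+1)\Big(2+\frac1{4X}\Big)+X\\
&\le X^2+4X+3<4r\rho_\infty .
\end{aligned}
$$
By Lemma A.4, $\Delta$ is eventually bounded below by a positive constant. Corollary A.3 gives $\mathcal E(\widetilde W)>X^2$ with probability tending to one. This proves (8).

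#### Step 3: Growing Budgets, in Expectation

Let $r\to\infty$. We claim that
$$
\liminf\ \mathbb E\,\mathcal E(\widetilde W)/r\ge4\rho_\infty. \tag{9}
$$
If not, there are constants $0<\gamma<\gamma'<4\rho_\infty$ with $\mathbb E\,\mathcal E(\widetilde W)\le\gamma r$ along a subsequence. Take $X^2=\gamma'r$, and fix $\eta>0$ with $\gamma'(1+\eta)<4\rho_\infty$.

Then $\delta$ is constant, $\theta^2=\ell r/\gamma'$, and $\rho_*\to\gamma'(1+\eta)/4$. Since $Q\sim\ell r/4$, Lemma A.4 gives
$$
\liminf\Delta/r>0. \tag{10}
$$

We have $\mathbb E\|\widetilde W_{11}\|^2\le\gamma/r$. Markov's inequality and Lemma A.2 therefore give
$$
\mathbb P(\mathcal B)\ge\tfrac14(1-\gamma/\gamma'),\qquad \beta=O(s^{-1/2}),\qquad \mathbb E\|A_S\|^2\le4. \tag{11}
$$

We next control the indices with large $w_i$. Fix $K\ge1$ and consider the row indices, for which $w_i$ depends only on $S_2$. Condition on $S_2$, order these weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, and put $\Xi=\mathbb E[\|A_S\|^2\mid S_2]$.

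For $k\le r$, the $k$-th row in this order is the first one to lie in $S_1$ with probability $a(1-a)^{k-1}\ge1/(er)$. Since $\|A_S\|^2\ge w_i$ for every $i\in S_1$,
$$
\sum_{k\le r}w_{(k)}\le er\,\Xi,\qquad\text{and hence}\qquad w_{(r)}\le e\,\Xi .
$$
There are two cases.

- If $e\Xi\le K$, only the first $r$ weights can exceed $K$. Then $\sum_{\text{rows}}(w_i-K)_+\le rK$.
- The event $e\Xi>K$ has probability at most $4e/K$, by (11). On it we use $d^{-1}\sum_{\text{rows}}w_i\le\theta^2|S_2|/d$. The right side has bounded second moment, since $\theta^2=O(r)$ and $\mathbb E|S_2|^2\le2s^2$.

Apply Cauchy–Schwarz in the second case, and argue in the same way for the columns. We obtain
$$
\frac1n\,\mathbb E\sum_i(w_i-K)_+\le\frac Ks+O(K^{-1/2}),
$$
with an implied constant depending only on $\gamma'$.

Insert $w_i\le K+(w_i-K)_+$ into Lemma A.1:
$$
\frac\Delta r\le\Big(\frac\ell{\gamma'}+\frac K\delta\Big)\beta+\frac{K/s+O(K^{-1/2})}{\delta\,\mathbb P(\mathcal B)} .
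$$
By (11), $\limsup\Delta/r\le O(K^{-1/2})$. Letting $K\to\infty$ contradicts (10). This proves (9).

#### Step 4: Growing Budgets, in Probability

We use Talagrand's inequality for permutations [20, Theorem 5.1]. For a uniform permutation $\pi$ of $[d]$ and a nonempty set $\mathcal A$ of permutations, it gives
$$
\mathbb P(\mathcal A)\,\mathbb P\big(d_T(\pi,\mathcal A)\ge t\big)\le e^{-t^2/16},
\qquad
d_T(\pi,\mathcal A)=\sup_{c\ge0,\ \|c\|_2\le1}\ \min_{\pi'\in\mathcal A}\sum_{i:\pi(i)\ne\pi'(i)}c_i .
$$

By blockwise duality and Cauchy–Schwarz,
$$
F:=\sqrt{\mathcal E(\widetilde W)}=\max\{\langle Z,\widetilde W\rangle_F:Z\in\mathcal F,\ \|Z\|_F=1\}.
$$
Fix the column permutation. Let $c_i$ be the row norms of a maximizer $Z$ at the row permutation $\pi$. The rows of $W$ have norm at most one, so for every $\pi'$,
$$
F(\pi)-F(\pi')\le2\sum_{i:\pi(i)\ne\pi'(i)}c_i .
$$
Applying Talagrand's inequality to sublevel sets of $F$ gives $\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/64}$.

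The same holds with rows and columns exchanged. Both conditional variances are therefore bounded by an absolute constant, and the Efron–Stein inequality gives $\operatorname{Var}F=O(1)$. Since $r\to\infty$, (9) and Chebyshev's inequality imply (8). This completes the proof of (a).

#### Step 5: The Crossover Thresholds

**Arbitrary spectra.** Under the hypothesis of (b), and because $\rho\le1$, we have $2\sqrt\rho\ge1+2/\sqrt r+\varepsilon$. Part (a) with $\varepsilon/2$ gives $\mathcal E(\widetilde W)>r$. Now (1) proves (b).

**Flat spectra.** Part (c) follows from (b) whenever $\tau_r$ equals the third entry in its definition. This includes all $r\ge200$, so only finitely many budgets remain.

Take $X=\sqrt r$, so that $\theta=\sqrt{\ell r}$. For a flat target,
$$
\Delta=\big((1-\rho)\varphi(0)+\rho\,\varphi(\theta)\big)^2-\kappa^2 .
$$
This is nondecreasing in $\rho$, because $\varphi$ is even and convex. By Corollary A.3, it suffices to find, for each remaining $r$, one $\delta$ for which $\Delta>0$ at $\rho=\tau_r+\varepsilon$.

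*Case $r\le9$.* Here $\tau_r=\frac12(1-r^{-1/2})$. As $\delta\to0$,
$$
\varphi(0)\to1,\qquad\varphi(\theta)\to\sqrt r,\qquad\kappa\to\frac{r+1}{2\sqrt r}.
$$
The inequality $1+\rho(\sqrt r-1)>(r+1)/(2\sqrt r)$ is equivalent to $\rho>\tau_r$. So a sufficiently small $\delta$ works.

*Case $r\ge10$.* The remaining budgets have $\tau_r=1/3$. We show that $\Delta>0$ already at $\rho=1/3$, that is,
$$
\varphi(\theta)>3\kappa-2\varphi(0). \tag{12}
$$
Take $\delta=2/(r+2)$, and put $\nu=(r+1)^2/r\in[r+2,\,r+2.1]$. Then
$$
\varphi(0)^2/\ell=1+\nu/2,\qquad\kappa^2/\ell=3\nu/4,\qquad\operatorname{Re}z=\frac{2r+1}{r+2}.
$$
Since $\nu\ge12$, we have $\sqrt{\nu^2+2\nu}\ge\nu+0.96$. Using $3\sqrt6>7.348$,
$$
\frac{(3\kappa-2\varphi(0))^2}\ell=\frac{35}4\nu+4-3\sqrt6\,\sqrt{\nu^2+2\nu}\le1.402\,\nu-3.054<1.41\,r .
$$

For the left side of (12), put $N=(\theta^2+|z|^2)/\ell\ge\frac32r+2$. Note that
$$
\frac{4\theta^2(\operatorname{Re}z)^2}{\ell^2}=\frac{4(2r+1)^2}{r+2}\le16r .
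$$
Squaring the definition of $\varphi$ gives
$$
\frac{\varphi(\theta)^2}\ell=\frac12\Big(N+\sqrt{N^2-4\theta^2(\operatorname{Re}z)^2/\ell^2}\Big)\ge\frac12\Big(\frac32r+2+\sqrt{\frac94r^2-10r+4}\Big)\ge1.41\,r .
$$
The last step uses $\frac94r^2-10r+4-(1.32r-2)^2=r(0.5076r-4.72)>0$ for $r\ge10$. This proves (12), and with it Theorem 3.1. ∎

### A.3 Haar Targets (Proof of Theorem 3.2)

#### Step 1: The Limiting Spectrum

Let $a=1/r$, and let $C_1$ be a fixed orthogonal projection of rank $R$. Let $P_2,P_3$ be independent uniformly random orthogonal projections of rank $s$. Define
$$
C_2=P_2C_1P_2,\qquad C_3=P_3C_2P_3 .
$$
Each $\|W_{jk}\|^2$ has the law of $\|P_3C_1P_2\|^2=\|P_3(C_1P_2C_1)P_3\|$. This is also the law of $\|C_3\|$, because $C_1P_2C_1$ and $C_2$ have the same spectrum and $P_3$ is orthogonally invariant.

By asymptotic freeness under Haar orthogonal conjugation [15], the spectral law of $C_k$ converges in probability to $\mu_k$, where
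$$
\mu_1=\operatorname{Ber}(\rho),\qquad\mu_{k+1}=\mu_k\boxtimes\operatorname{Ber}(a),
$$
and $\boxtimes$ is free multiplicative convolution.

Let $\lambda_k^+$ be the top of the support of $\mu_k$. For $\lambda>\lambda_k^+$, put
$$
M_k(\lambda)=\int\frac t{\lambda-t}\,d\mu_k(t)>0 .
$$
The inverse of $M_k$ near $m=0$ is $(1+m)/(mS_{\mu_k}(m))$, where $S_\mu$ is Voiculescu's $S$-transform. This transform is multiplicative under $\boxtimes$ [16, Lecture 18], and $S_{\operatorname{Ber}(p)}(m)=(1+m)/(p+m)$. The inverse is therefore
$$
\Lambda_k(m)=\frac{m+\rho}m\Big(\frac{m+a}{m+1}\Big)^{k-1}.
$$
Since $\mathcal E_\infty(\rho)=r^2\inf_{m>0}\Lambda_3(m)$, it remains to show that $\|C_3\|\to\inf\Lambda_3$ in probability.

#### Step 2: The Lower Bound

The identity $\Lambda_3(M_3(\lambda))=\lambda$ holds for large $\lambda$. Both sides are real analytic on $(\lambda_3^+,\infty)$, so it holds on that whole interval. Hence $\lambda_3^+\ge\inf\Lambda_3$. Convergence of the spectral law now gives $\|C_3\|\ge\inf\Lambda_3-o_{\mathbb P}(1)$.

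#### Step 3: The Upper Bound

We use Gordon's theorem [17] in the following form. Let $\Omega$ be a closed subset of the unit sphere, with Gaussian width $w=\mathbb E\sup_{x\in\Omega}\langle\xi,x\rangle$ for a standard Gaussian vector $\xi$. If $w<p/\sqrt{p+1}$, a uniform subspace of codimension $p$ meets $\Omega$ with probability at most
$$
3.5\exp\big(-(p/\sqrt{p+1}-w)^2/18\big).
$$

The derivative $\Lambda_3'(m)$ has the sign of
$$
(2-2a-\rho)m^2+\rho(1-3a)m-a\rho .
$$
This polynomial is convex and negative at zero. So $\Lambda_3$ strictly decreases on an interval $(0,m_*)$, possibly with $m_*=\infty$, and is nondecreasing afterwards. Since $(m+a)/(m+1)$ is increasing, $\Lambda_1$ and $\Lambda_2$ also strictly decrease on $(0,m_*)$.

We prove by induction on $k\le3$ that
$$
\|C_k\|\le\Lambda_k(m)+o_{\mathbb P}(1)\qquad\text{for every }m\in(0,m_*). \tag{13}
$$
The case $k=1$ is immediate.

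Assume (13) for some $k\le2$, and put $\omega=\Lambda_k(m)$. Applying (13) at a slightly larger $m$ shows that $\omega>\lambda_k^+$, and that $\|C_k\|$ stays a fixed distance below $\omega$ with probability tending to one. This is true for every $m<m_*$, so analytic continuation gives $M_k(\omega)=m$. Consequently,
$$
\frac1d\operatorname{tr}(\omega I-C_k)^{-1}\to\frac{1+m}\omega\quad\text{in probability}.
$$

Choose $\lambda\in(\Lambda_{k+1}(m),\omega)$, and let $\Omega=\{x:\|x\|=1,\ x^\top C_kx\ge\lambda\}$. If $\Omega$ is empty, then $\|C_{k+1}\|<\lambda$. Otherwise, every $x\in\Omega$ satisfies
$$
\langle\xi,x\rangle^2\le(\omega-\lambda)\,\xi^\top(\omega I-C_k)^{-1}\xi .
$$
The width of $\Omega$ therefore obeys
$$
w^2/d\le(1-\lambda/\omega)(1+m)+o_{\mathbb P}(1).
$$
The constant on the right is less than $1-a$, because $\lambda/\omega>(m+a)/(m+1)$.

The range of $P_{k+1}$ is independent of $C_k$ and has codimension $(1-a)d$. By Gordon's theorem it misses $\Omega$ with probability tending to one, and then $\|C_{k+1}\|<\lambda$. Letting $\lambda$ decrease to $\Lambda_{k+1}(m)$ proves (13) for $k+1$. Together with Step 2, this gives $\|C_3\|\to\inf\Lambda_3$.

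#### Step 4: Solving for the Threshold

With $t=rm$, the inequality $r^2\Lambda_3(m)>r$ rearranges to
$$
\rho>\Big(1-\frac1r\Big)\frac{t(1-t^2/r)}{(1+t)^2},
$$
and likewise with both inequalities reversed.

If $\rho<\rho_r$, the reversed inequality holds for some $m$, so $\mathcal E_\infty(\rho)<r$.

If $\rho>\rho_r$, then $r^2\Lambda_3(m)>r$ for every $m>0$. Its limits at $0$ and $\infty$ are $\infty$ and $r^2$, so $\mathcal E_\infty(\rho)>r$. Comparing with LoRA's energy $r$ completes the proof. ∎

### A.4 Fast Transforms (Proof of Corollary 3.3)

Let $O=\Sigma^\top H\Sigma/\sqrt d$. We use the following result of Anderson and Farrell [18, Corollary 3.5]. If $B,C$ are deterministic positive semidefinite matrices with bounded norms and limiting spectral laws $\mu_B,\mu_C$, then the expected spectral law of $B^{1/2}OCO^\top B^{1/2}$ converges to $\mu_B\boxtimes\mu_C$.

The convergence also holds almost surely. A transposition or a sign change in $\Sigma$ perturbs this matrix by bounded rank, and so changes its spectral distribution function by $O(1/d)$. Azuma's inequality and the Borel–Cantelli lemma then apply.

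Let $D_j$ be the coordinate projection onto the $j$-th group of $s$ indices. First take $(B,C)=(W^\top W,D_k)$. This shows that
$$
C'=WO_2D_kO_2^\top W^\top
$$
has limiting spectral law $\mu_2$. Next condition on $O_2$ and take $(B,C)=(D_j,C')$. This shows that $D_jO_1C'O_1^\top D_j$ has limiting spectral law $\mu_3$.

The norm of the last matrix is $\|(O_1WO_2)_{jk}\|^2$. Step 2 of Appendix A.3 uses only the limiting law, so
$$
\mathcal E(O_1WO_2)\ge\mathcal E_\infty(\rho)-o_{\mathbb P}(1).
$$
Together with Step 4 of Appendix A.3, this proves (a).

For (b), draw a Haar target $W$ independently of $(O_1,O_2)$. Then $O_1WO_2$ is again a Haar target, and Theorem 3.2 gives $\mathbb P(\mathcal E(O_1WO_2)<r)\to1$. By averaging, in each dimension some deterministic target achieves at least this probability. ∎
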